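\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}
\title{A Short Analysis of the Parallel-batched Interpolation Search Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of the Parallel-batched IST}
\institute{}
\maketitle

\begin{abstract}
Interpolation Search Trees implement a sorted set in expected doubly-logarithmic time when the keys follow a \emph{smooth} distribution. Aksenov, Kokorin, and Martsenyuk parallelized this tree and sketched its work and span bounds by appealing to the sequential analysis of Mehlhorn and Tsakalidis. We prove the bounds directly, by an induction that needs only first moments. Let the tree use exponential search inside its nodes, and let $n$ be its size at the last rebuilding of the root. Then a sorted batch of $m$ keys takes $O(\log^2(n+m))$ span and, up to a constant factor, no more amortized work than $m$ scalar searches. This work is $O(m\log\log n)$ in expectation if the keys are independent draws from a smooth distribution and the order of operations does not depend on their values.

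\keywords{Parallel-Batched Data Structures \and Interpolation Search \and Analysis of Algorithms.}
\end{abstract}

\section{Introduction}

A \emph{parallel-batched} sorted set searches for, inserts, or removes a whole array of keys in one parallel operation. Such sets have been built from 2-3 trees~\cite{pvw}, treaps~\cite{brm}, and joinable binary search trees~\cite{bfs}, all of which have logarithmic height.

The \emph{Interpolation Search Tree} (IST) of Mehlhorn and Tsakalidis~\cite{mt} is faster on keys from a smooth distribution. Aksenov, Kokorin, and Martsenyuk~\cite{akm21,akm} designed its parallel-batched version. Their main theorem~\cite[Theorem~2]{akm} says that a batch of $m$ operations on a tree of size $n$ has the work complexity of $m$ sequential operations, $O(m\log\log n)$ in expectation, and has $O(\log^4 n)$ span.

Their proof is a sketch that takes both the work bound and the height bound from~\cite{mt}. The analysis there shows that subtrees of a random IST are random, gives a tail estimate for the size of a child, and derives the update and search bounds from these facts. It has also been adapted to the concurrent IST~\cite{pba}. To complete the sketch one needs this analysis, and one must also carry it over to batches, which trigger rebuilding at other moments and so produce other trees. Further structures for smooth inputs are known~\cite{am,kaporis}, and that of \v{C}un\'at~\cite{cunat} has a very short analysis. However, it rests on van Emde Boas trees and gives no bound for the IST.

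In this work, we give a complete proof that uses no earlier result on ISTs. We first fix the \emph{names} of the keys in every operation, and only then draw their values. The moment when the root was last rebuilt is then not random, and removals and batches need no probabilistic treatment of their own. What remains is one observation about a root built from $s$ keys: any given key is close to the query, in value or in rank, with probability $O(1/\sqrt{s})$. Linearity of expectation and Jensen's inequality finish the argument. There is no tail estimate and no simulation of the sequential tree, and one induction serves all three operations.

For sorted batches, with exponential search inside the nodes, we obtain $O(\log^2(n+m))$ span on every input. We obtain $O(m\log\log n)$ expected amortized work for independent smooth keys under any order of operations that is independent of their values. This includes the uniformly random removals of~\cite{mt,akm}. Here $n$ is the size at the last rebuilding of the root.

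The recursion on random subtrees, the height argument, and the charging of rebuilding to updates are ideas of~\cite{mt} (see also~\cite{pba,akm21}); we prove them in the form we need. Counting keys one at a time is familiar from the analysis of treaps~\cite{sa}, and revealing values gradually is the principle of deferred decisions~\cite{mr}. Removal rules that preserve randomness were studied by Knuth~\cite{knuth}.

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:ist} and~\ref{sec:ops} recall the tree and the algorithms of~\cite{akm}. Section~\ref{sec:theory} contains the whole proof, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Time complexity model}

Keys are real numbers. Comparisons, arithmetic, and rounding take constant time. As in~\cite{akm}, a \emph{batch} is a sorted array of distinct keys, to be searched for, inserted, or removed. We use binary fork-join parallelism: \emph{work} counts all steps, and \emph{span} is the length of the longest chain of dependent steps. Bounds on work are \emph{amortized} if, on every prefix of the execution, the total work is at most the sum of the bounds. Inside $O(\cdot)$, we read $\log z$ as $\log_2(z+2)$.

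\subsection{Standard parallel primitives}

On inputs of total length $N$, the following take $O(N)$ work~\cite{jaja}:
\begin{itemize}
\item a parallel loop with a constant-time body, \texttt{Scan} (prefix sums), and \texttt{Filter}, each with $O(\log N)$ span;
\item \texttt{Merge}, \texttt{Difference}, and \texttt{Rank} of two sorted arrays, each with $O(\log^2 N)$ span. \texttt{Rank} locates every element of one array in the other.
\end{itemize}

\subsection{Random workloads}
\label{sec:workloads}

Let $\mu$ be a distribution with a density on $[a,b]$, and let $|I|$ denote the length of an interval $I$. We use the smoothness condition of~\cite{mt}.

\begin{definition}
\normalfont The distribution $\mu$ is \emph{smooth} with parameter $\alpha\in[\frac12,1)$ if there is a constant $d$ such that, for all intervals $J\subseteq I\subseteq[a,b]$ and all integers $s\ge1$,
\[
|J|\le |I|/s^{\alpha}\quad\Longrightarrow\quad \mu(J)\le d\,\mu(I)/\sqrt{s}.
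\]
\end{definition}

\begin{definition}
\normalfont A \emph{pattern} is a sequence of batched operations written with names in place of keys. A workload is \emph{$\mu$-random} if it is obtained from a fixed pattern by giving the names independent values drawn from $\mu$ and sorting each batch.
\end{definition}

Distinct names get distinct values almost surely. Hence the pattern alone determines which updates are \emph{successful}, i.e., change the set.

In the model of~\cite{mt,akm}, searches and insertions use fresh draws from $\mu$, and removals pick uniformly among the present keys. These picks can be made among the present names before any value is drawn. Conditioned on them, the workload is $\mu$-random in our sense, so our bounds apply to that model.

\section{Interpolation Search Tree}
\label{sec:ist}

The tree has three constant parameters: a leaf size $H\ge4$, an index exponent $\alpha\in[\frac12,1)$, and a rebuilding threshold $C>0$. Hidden constants may depend on these and on $d$.

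\subsection{Ideal trees}

The \emph{ideal IST} on a set $B$ of keys $x_0<\dots<x_{s-1}$ is a leaf holding $B$ if $s<H$. Otherwise, let $k=\lfloor\sqrt s\rfloor-1$. The root is then an inner node with:
\begin{itemize}
\item an array \texttt{Rep} of $k$ \emph{representatives} $x_k,x_{2k},\dots,x_{k^2}$, which cut the line into $k+1$ open intervals, called \emph{gaps};
\item for each gap $G$, a child, which is the ideal IST on $B\cap G$;
\item an index \texttt{ID}, which divides $[x_0,x_{s-1}]$ into $\ell=\Theta(s^\alpha)$ equal \emph{cells} and stores the rank in \texttt{Rep} of the left end of each cell.
\end{itemize}
Since $k\ge1$ and $(k+1)^2\le s<(k+2)^2$, we have
\begin{equation}
\label{eq:ideal}
k\ge\sqrt s/3\qquad\text{and}\qquad |B\cap G|\le 4k+2\le4\sqrt s\quad\text{for every gap }G.
\end{equation}

A removed key stays in its node and is marked. Every node records the number $s$ of keys from which its subtree was built, the number $M$ of updates that have reached it since, and the number of unmarked keys in its subtree. Rebuilding will ensure $M\le Cs$, so a leaf always holds $O(1)$ keys.

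\subsection{Search in IST}

A search for $x$ locates $x$ in \texttt{Rep}. It stops if $x$ is a representative, and otherwise moves to the child whose gap contains $x$. A leaf, or a key outside the range of \texttt{Rep}, takes constant time.

In the remaining case we start from the \texttt{ID} entry of the cell of $x$ and run exponential search~\cite{by}, one of the options offered in~\cite[Section~3.2]{akm}. If the cell contains $r$ representatives, this takes $O(\log r)$ steps, and in particular $O(1+r)$ steps. We write $\cost(T,x)$ for the total number of steps of this scalar search in a tree $T$. It is at least the number of nodes on the search path.

\section{Parallel-batched operations}
\label{sec:ops}

\subsection{Contains, Insert, and Remove}

\texttt{ContainsBatched} descends recursively. A call that brings $j\ge1$ keys to an inner node locates them in \texttt{Rep} in parallel, each as in the scalar search. Keys in the same gap are consecutive in the batch. A \texttt{Filter} finds the ends of these runs, and the nonempty runs go to their children in parallel. A leaf answers its keys using \texttt{Rank}.

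\texttt{InsertBatched} and \texttt{RemoveBatched} first keep only the successful updates, using \texttt{ContainsBatched} and \texttt{Filter}. They then descend in the same way. When $j$ updates reach a node, there are two cases:
\begin{itemize}
\item If $M+j\le Cs$, the node adjusts its counters and marks or unmarks those of the $j$ keys that it stores. It passes the others to its children or, if it is a leaf, merges them into its array.
\item Otherwise, its subtree is rebuilt and the call ends.
\end{itemize}

\subsection{Parallel tree rebuilding}

Rebuilding has three stages.
\begin{enumerate}
\item Flatten the subtree into a sorted array of its unmarked keys. In each node, a \texttt{Scan} over the children's sizes and the unmarked keys gives their output positions. The children are then flattened in parallel.
\item Apply the $j$ updates to this array by \texttt{Merge} or \texttt{Difference}.
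\item Replace the subtree by the ideal IST on the result, with $M=0$ in all nodes. Each inner node copies \texttt{Rep} in a parallel loop, computes \texttt{ID} by \texttt{Rank}, and builds its children in parallel.
\end{enumerate}

\section{Theoretical results}
\label{sec:theory}

\subsection{Histories and height}

A \emph{history} $h=(B;U_1,\dots,U_t)$ is a set $B$ followed by batches of successful updates. Let $T(h)$ be the result of applying these batches to the ideal IST on $B$. Let $|h|$ be the number of distinct keys that occur in $h$. We call $h$ \emph{reduced} if none of its batches rebuilds the root. Three facts can be read off the algorithm.

\begin{enumerate}
\item[(F1)] Any history can be made reduced without changing $T(h)$ or increasing $|h|$. If $U_i$ is the last batch to rebuild the root, replace $B,U_1,\dots,U_i$ by the set present after $U_i$. The index $i$ depends only on $|B|$ and on the types and sizes of the batches, and not on the values of the keys.
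\item[(F2)] If $h$ is reduced and $s=|B|$, then $s\le|h|\le s+M\le(1+C)s$, where $M$ is the counter of the root.
\item[(F3)] If $h$ is reduced and the root is inner, then the child with gap $G$ is $T(h_G)$, where $h_G=(B\cap G;U_1\cap G,\dots,U_t\cap G)$. Moreover $|h_G|<|h|$, since $G$ contains no representative.
\end{enumerate}

\begin{lemma}
\label{lem:height}
For every history $h$, the tree $T(h)$ has height $O(\log|h|)$, and every search in it costs $O(\log^2|h|)$.
\end{lemma}
\begin{proof}
By (F1), assume that $h$ is reduced, and let $w=|h|$ and $s=|B|$. Only $w-s$ keys of $h$ lie outside $B$. By~\eqref{eq:ideal} and (F2), every child satisfies
\[
|h_G|\le4\sqrt s+(w-s)\le4\sqrt w+\frac{C}{1+C}\,w .
\]
So each step down shrinks the history by a constant factor while its size exceeds some constant, and by at least one key after that. This bounds the height. A search spends $O(\log w)$ steps in each node. \qed
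\end{proof}

\subsection{Expected search time}

Let $I\subseteq[a,b]$ be an interval and let $x\in I$ be fixed. A history is \emph{$(I,x)$-random} if it arises from a fixed history on names as follows. At most one name, chosen in advance, gets the value $x$. All other names get independent values from $\mu$ conditioned on $I$.

\begin{theorem}
\label{thm:search}
If $\mu$ is smooth with parameter $\alpha$ and $h$ is $(I,x)$-random, then $\E\cost(T(h),x)=O(\log\log|h|)$, uniformly in $I$ and $x$.
\end{theorem}
\begin{proof}
The function $g(w)=\ln\ln(w+e)$ is nonnegative, increasing, and concave for $w\ge0$. We prove by induction on $w=|h|$ that
\begin{equation}
\label{eq:claim}
\E\cost(T(h),x)\le A+2c_1\,g(w)
\end{equation}
for constants $A$ and $c_1$ chosen below. The reduction (F1) ignores values, so it keeps $h$ $(I,x)$-random, and we may assume that $h$ is reduced. Let $s=|B|$. For $w$ up to a constant $w_0\ge(1+C)H$, Lemma~\ref{lem:height} gives~\eqref{eq:claim} if $A$ is large enough. Let $w>w_0$. By (F2), the root is inner.

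\smallskip
\emph{Few keys share the cell of $x$.} Cells have length at most $|I|/\ell$. So the cell of $x$, if there is one, lies in the fixed interval
\[
J=I\cap\bigl[\,x-|I|/\ell,\ x+|I|/\ell\,\bigr].
\]
This is a union of $O(1)$ intervals of length at most $|I|/s^\alpha$. By smoothness, each random key falls in $J$ with probability $O(1/\sqrt s)$, and thus $\E|B\cap J|=O(\sqrt s)$. Representatives are $k\ge\sqrt s/3$ positions apart in $B$. Hence $J$ contains at most $1+|B\cap J|/k$ of them, which is $O(1)$ in expectation. The expected number of steps in the root is therefore at most a constant $c_1$.

\smallskip
\emph{Few keys share the gap of $x$.} Let $G$ be the gap of $x$ and let $h'=h_G$. If $x$ is a representative, the search stops, and we let $h'$ be empty. Fix a name in $h$ with a random value $y$, and put $Y=(B\cup\{y\})\setminus\{x\}$. This set consists of at least $s-1$ independent, identically distributed values. So, given $Y$ as an unordered set, $y$ is uniform in $Y$.

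If $y$ occurs in $h'$, then by~\eqref{eq:ideal} at most $4\sqrt s$ elements of $Y$ lie strictly between $x$ and $y$. At most $4\sqrt s+1$ elements of $Y$ on each side of $x$ have this property. Summing over the names and using (F2), we get
\[
\E|h'|\le 1+w\cdot\frac{8\sqrt s+2}{s-1}\le c_2\sqrt w
\]
for a constant $c_2$.

\smallskip
\emph{Recursion.} Reveal which names are the representatives, their values, and the gap of every other name. Once the values of $k$ given names are fixed, such an outcome is an event of the form ``every other name lies in its prescribed gap''. No extra condition is needed to make those $k$ names the representatives, because the prescribed gaps determine their ranks in $B$. Conditioning independent values on such a product event leaves them independent, each restricted to its own gap.

Thus, given what was revealed, $h'$ is a fixed history on names and is either empty or $(I\cap G,x)$-random. By (F3), the induction hypothesis bounds the rest of the search. By Jensen's inequality,
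\[
\E\cost(T(h),x)\le c_1+A+2c_1\,\E g(|h'|)\le A+2c_1\Bigl(g(c_2\sqrt w)+\tfrac12\Bigr).
\]
As $w$ grows, $g(w)-g(c_2\sqrt w)$ tends to $\ln2>\frac12$, so~\eqref{eq:claim} follows if $w_0$ is large enough. The constants $c_1$ and $c_2$ do not depend on $w_0$ or $A$, so we may choose $w_0$ first and $A$ last. \qed
\end{proof}

\subsection{Work and span}

It remains to express the cost of a batch through the costs of searches. We start with rebuilding.

\begin{theorem}
\label{thm:rebuild}
Rebuilding $T(h)$ with $j\ge1$ pending updates takes $O(N)$ work and $O(\log^2N)$ span, where $N=|h|+j$.
\end{theorem}
\begin{proof}
The tree stores at most $N$ keys, including marked ones. It has $O(N)$ nodes, since an inner node with $k\ge1$ keys has $k+1$ children. So flattening takes $O(N)$ work, and $O(\log N)$ span on each of $O(\log N)$ levels by Lemma~\ref{lem:height}. The second stage is a single primitive.

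In the third stage, an inner node built from $s$ keys takes $O(s^\alpha)$ work and $O(\log^2s)$ span, including the creation of those children that are leaves. Spread this work over the $s$ keys, $O(s^{\alpha-1})$ to each. Along a downward path, the sizes $s_0>s_1>\cdots$ of the inner nodes satisfy $s_0\le N$ and, while $s_i\ge256$, also $s_{i+1}\le4\sqrt{s_i}\le s_i^{3/4}$. Hence $\sum_i s_i^{\alpha-1}=O(1)$ and $\sum_i\log^2s_i=O(\log^2N)$. The first sum bounds the work per key, and the second bounds the span. \qed
\end{proof}

We can now prove the main theorem. The \emph{size} $n$ of a tree is the number of keys from which its root was last built.

\begin{theorem}
\label{thm:main}
Run any sequence of batched operations on an initially empty IST. Suppose that a batch with keys $y_1,\dots,y_m$ finds a tree $T$ of size $n$.
\begin{enumerate}
\item Its amortized work is $O\bigl(\sum_{i=1}^m\cost(T,y_i)\bigr)$, the time of $m$ scalar searches. This is always $O(m\log^2n)$, and only $O(m\log n)$ is needed apart from the searches inside nodes. \texttt{ContainsBatched} needs no amortization.
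\item If the workload is $\mu$-random and $\mu$ is smooth with parameter $\alpha$, then its expected amortized work is $O(m\log\log n)$.
\item Its span is always $O(\log^2(n+m))$.
\end{enumerate}
\end{theorem}
\begin{proof}
By (F1)--(F3), $T$ and all its subtrees have histories with at most $(1+C)n$ keys. By Lemma~\ref{lem:height}, $T$ has height $O(\log n)$, and each search costs $O(\log^2n)$.

\smallskip
1. Apart from rebuilding, a call with $j$ keys performs their searches inside its node and $O(j)$ other work. Now suppose that $j$ updates trigger the rebuilding of a node $v$, so that $M+j>Cs$. By (F2) and Theorem~\ref{thm:rebuild}, this takes $O(s+M+j)=O(M+j)$ work. Charge $O(1)$ to each of these $M+j$ updates. Each of them had $v$ on its search path in the tree found by its own batch. Also, $v$ issues charges only once, because rebuilding replaces it. So every key pays for its scalar search, at most twice, and $O(1)$ more per node of its search path.

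\smallskip
2. By (F1), the pattern determines $n$. Fix a name in the batch and condition on its value $x$. The reduced history of $T$ is then $([a,b],x)$-random, whether or not the name occurs in it. By Theorem~\ref{thm:search}, the expected cost of searching for $x$ is $O(\log\log n)$. Sum over the $m$ names and apply part~1.

\smallskip
3. An operation consists of at most two descents and one \texttt{Filter}. A chain of nested calls passes through $O(\log n)$ inner nodes, with $O(\log(n+m))$ span in each. It ends with at most one leaf or one rebuilding, which takes $O(\log^2(n+m))$ span. \qed
\end{proof}

\begin{remark}
Parts 1 and 2 give, per key, the worst-case and expected bounds of the sequential IST, which is the work claim of~\cite[Theorem~2]{akm}. Taking $m=1$ proves those sequential bounds as well. The statement in~\cite{akm} leaves four conventions implicit, and we have fixed them as follows.
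\begin{itemize}
\item \emph{Amortization.} As in the sequential IST, the work of updates must be amortized, since a single update can rebuild the root.
\item \emph{Batch size.} Reading a batch takes $\Omega(\log m)$ span. The sketch in~\cite{akm} allots $O(\log^2n)$ span to a merge, and so treats $m$ as polynomial in $n$. In that range, part~3 improves $O(\log^4n)$ to $O(\log^2n)$.
\item \emph{Tree size.} The tree stores between $\sqrt n/3$ and $(1+C)n$ keys, including marked ones, so this count may replace $n$ inside the logarithms. For $C<1$, so may the number of unmarked keys, which is at least $(1-C)n$. For $C\ge1$ it cannot, since all keys may be removed without any rebuilding.
\item \emph{Search inside a node.} A linear scan has the same expected work, since the proof of Theorem~\ref{thm:search} bounds $\E r$. However, its worst-case span is $\Theta(\sqrt n)$. Using \texttt{Rank} in inner nodes is budgeted $\Theta(\sqrt n)$ work even for $m=1$. Exponential search gives both bounds at once.
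\end{itemize}
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We gave a self-contained proof of the work and span bounds of the parallel-batched IST. Its probabilistic part is one induction with two expected counts: the keys that share a cell with the query, and the keys that share a gap with it. Since the pattern is arbitrary, the expected work bound for independent smooth keys also covers other removal orders that ignore values, such as oldest-first, and the reinsertion of removed keys.

\end{document}
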